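# Learning Neural Networks and Weighted Automata from Preference Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reward models are usually fitted to pairwise preferences, but polynomial-time guarantees for this task mostly concern utilities that are close to linear in known features. We give a learner, SPLICE, for utilities whose features are unknown. It learns one-hidden-layer networks with unknown Lipschitz activations, and all bounded real-weighted automata, in polynomial time under every input distribution. It needs only unlabeled examples and one batch of *preference queries*. The teacher follows no link function and may answer arbitrarily on near-ties. The hypothesis ranks new inputs without further queries, and is correct on most pairs whose utilities differ noticeably. Decision forests, sparse polynomials and Fourier-sparse functions with unknown support are special cases. All of these results follow from one error bound in terms of the singular values of the target's Hankel matrices.

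## 1 Introduction

Query learning has efficient algorithms for several nonlinear models, among them weighted automata [3, 4] and one-hidden-layer networks [6, 14]. These algorithms ask for the *value* of the target on chosen inputs and then do arithmetic on the answers.

Now suppose the teacher only says *which of two inputs is better*, as in preference elicitation and reward modeling. Ge, Juba and Vorobeychik [7] analyze this setting for utilities that are linear in a known embedding, and leave open the extension to richer models such as neural networks. For automata, a polynomial query bound is known for Moore machines, where each state carries one of finitely many outputs [10]. Deterministic quantitative automata have been learned by complete backtracking search [11]. We know of no published polynomial-time algorithm that learns either networks or general weighted automata from order information alone.

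The obstacle is that preferences do not determine values, even approximately. For example, the functions $\sum_t\beta^tx_t$ on the Boolean cube induce the same order for all $0<\beta\le1/2$. A value-query algorithm therefore cannot simply be simulated. In fact, under a standard assumption, some classes are learnable from approximate values but not from exact preferences (Theorem 3).

SPLICE never estimates a value. It sorts a table of inputs spliced together from sampled prefixes and suffixes. On this table, the utility is close to an unknown nonnegative combination of the *known* threshold functions of the sorted order. To rank a new input, SPLICE rewrites it one letter at a time into a table entry, while nearly preserving these threshold functions. If the Hankel matrices of the target are close to low rank, the rewriting nearly preserves the utility too.

Our results are (a) an error bound for SPLICE that holds for every bounded utility and every distribution; (b) polynomial-time learnability of one-hidden-layer networks and weighted automata; and (c) two lower bounds that delimit the setting. Result (b) answers the question of [7] for one hidden layer, in the active setting, with the goal of predicting preferences up to any inverse-polynomial utility gap.

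## 2 Background

We first fix notation for Hankel matrices and recall one fact from online learning.

***Words and Hankel Matrices.*** Let $\Sigma$ be an alphabet of size $q\ge2$, and let $m\ge2$. A *utility* is a function $f:\Sigma^m\to[0,1]$. Preferences are unchanged by positive affine rescaling, so this normalization only means that errors are measured relative to the range of $f$. A word $w$ splits into its first $t$ letters $w_{\le t}$ and the remainder $w_{>t}$. The *Hankel matrix* at position $t$ is $H_t(u,s)=f(us)$, for $u\in\Sigma^t$ and $s\in\Sigma^{m-t}$.

Let $\mu$ be a distribution on $\Sigma^m$ and let $w\sim\mu$. Write $\mu_t$ for the law of $w_{\le t}$ and $\nu_t$ for the law of $w_{>t}$. Write $\pi_t$ for the law of $w_{\le t-1}\sigma$, where $\sigma$ is an independent uniform letter.

**Definition 1 (Spectral Tail).** Let $\lambda_{t,1}\ge\lambda_{t,2}\ge\cdots$ be the singular values of the matrix with entries $\sqrt{\pi_t(u)}\,f(us)\sqrt{\nu_t(s)}$. Set
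$$\mathrm{tail}_n(f,\mu)=\max_{1\le t<m}\ \sum_{i>n}\lambda_{t,i}.$$

**Definition 2 (Decay).** A utility has *decay* $(C,\gamma)$ if, for all $1\le t<m$, all distributions $\pi$ on $\Sigma^t$ and $\nu$ on $\Sigma^{m-t}$, and all integers $r\ge1$, some matrix of rank at most $r$ is within $Cr^{-\gamma}$ of $H_t$ in $L_2(\pi\times\nu)$.

***Online Gradient Ascent.*** We use $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle Q,G\rangle=\operatorname{tr}(Q^\top G)$. A *density matrix* is positive semidefinite with trace one.

**Fact 1** ([16, Theorem 2.11], with the Euclidean regularizer). Let $G_1,\dots,G_T$ be symmetric matrices with $\|G_r\|_F\le\Lambda$. Let $Q_r^\circ$ be the density matrix nearest in Frobenius norm to $(\Lambda\sqrt T)^{-1}\sum_{r'<r}G_{r'}$. Then every density matrix $U$ satisfies
$$\sum_r\langle U-Q_r^\circ,G_r\rangle\le\tfrac32\Lambda\sqrt T.$$

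## 3 Problem Statement

The learner draws unlabeled words from an unknown distribution $\mu$. It may ask a teacher to compare any two words of $\Sigma^m$.

**Definition 3 (Accurate Teacher).** A *$\tau$-accurate teacher* is a function $c:\Sigma^m\times\Sigma^m\to\{-1,0,1\}$ such that $c(x,y)=-c(y,x)$, and $c(x,y)=1$ whenever $f(x)>f(y)+\tau$.

This is the imprecise comparison model of [1]. Answers on near-ties need not be transitive. The exact teacher $c(x,y)=\operatorname{sign}(f(x)-f(y))$ is $\tau$-accurate for every $\tau\ge0$. Section 6 treats random noise.

Since values cannot be recovered, a hypothesis describes each word by naming a stored word of about the same utility.

**Definition 4 (Ordinal Hypothesis).** An *ordinal hypothesis* is a list of words $z_1,\dots,z_J$, called *anchors*, and a map $h:\Sigma^m\to[J]$. Its error is
$$\mathrm{err}(h)=\mathbb E_{w\sim\mu}\,|f(w)-f(z_{h(w)})|.$$
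It is *$\varepsilon$-sorted* if $f(z_i)\le f(z_j)+\varepsilon$ whenever $i<j$. It is *$\varepsilon$-good* if it is $\varepsilon$-sorted and $\mathrm{err}(h)\le\varepsilon$.

**Definition 5 (Learnability from Preferences).** A class of utilities is *efficiently learnable from preferences* if there are an algorithm and a polynomial $P$, in $m,q,1/\varepsilon,1/\delta$ and the size parameters of the class, with the following property. For every $f$ in the class, every $\mu$ and every $(1/P)$-accurate teacher, the algorithm runs in time $P$ and outputs an $\varepsilon$-good hypothesis with probability at least $1-\delta$. Evaluating $h$ must take time $P$ and use no queries.

A good hypothesis predicts preferences. Take any distribution on pairs $(w,w')$, possibly correlated, whose two marginals average to $\mu$. If $h(w')\le h(w)$, then
$$f(w')-f(w)\le|f(w')-f(z_{h(w')})|+\varepsilon+|f(w)-f(z_{h(w)})|.$$
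The right side has mean at most $3\varepsilon$. By Markov's inequality, for every $\beta>0$,
$$\Pr\big[f(w')\ge f(w)+\beta\ \text{ and }\ h(w')\le h(w)\big]\le3\varepsilon/\beta.\tag{1}$$
This gives comparator learning with additive separation $\beta$ in the sense of [5], for any inverse-polynomial $\beta$.

## 4 The SPLICE Algorithm

SPLICE has four components: **(1)** a sorted table, **(2)** chains that rewrite a word into an anchor, **(3)** a least-squares rule for choosing a chain, and **(4)** a procedure that tunes the weights of this rule.

Its inputs are an integer $n\ge1$ and an accuracy $\varepsilon\in(0,1)$. We set the following parameters, with no attempt to optimize them:
$$L=\lceil6mn/\varepsilon\rceil,\quad K=\lceil1620\,m^2nq/\varepsilon^2\rceil,\quad d=2qLK,\quad N=d^2K,\quad\tau=1/N,$$
$$M=mqLN,\quad B=\lceil3MN/\varepsilon\rceil,\quad\Lambda=14MN,\quad T=(2\Lambda K)^2.$$

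### 4.1 Ordinal Observation Tables

Draw $N$ words from $\mu$, called the *prefix sample*, and let $u_{t,i}$ be the first $t$ letters of the $i$th. Draw $L$ more, called the *suffix sample*, and let $s_{t,k}$ be the last $m-t$ letters of the $k$th. The *table* consists of the $M$ entries
$$u_{t-1,i}\,\sigma\,s_{t,k}\qquad(t\in[m],\ i\in[N],\ \sigma\in\Sigma,\ k\in[L]).$$
In particular, it contains every word $u_{t,i}s_{t,k}$ with $t\in[m]$. As in the symbolic tables of [10], entries are ordered and merged into classes while their values stay unknown.

We order entries by their results against independent opponents. Let $\rho$ be the law of $w_{\le t-1}\,\sigma\,w'_{>t}$, where $w,w'\sim\mu$, the position $t\in[m]$ and letter $\sigma$ are uniform, and all four are independent. Draw *references* $y_1,\dots,y_B\sim\rho$, and define for every word $x$
$$g(x)=\sum_{b=1}^Bc(x,y_b).$$
The learner computes $g$ on the table. These $MB$ comparisons are its only queries.

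Let $\theta_1<\dots<\theta_J$ be the values of $g$ on the table. Let the anchor $z_j$ be a table word with $g(z_j)=\theta_j$. The *thresholds* are
$$\chi_1\equiv1,\qquad\chi_j(x)=\mathbf 1[g(x)\ge\theta_j]\quad(2\le j\le J).$$
We write $\mathcal D$ for the prefix sample, suffix sample and references together.

### 4.2 Chains and Defects

We use formal real linear combinations of words. Concatenation and real-valued functions extend to them linearly, and $\|\cdot\|_1$ is the sum of the absolute coefficients.

**Definition 6 (Chain).** A *chain* is a pair $(\alpha,\ell)$, where $\alpha=(\alpha_1,\dots,\alpha_{m-1})\in(\mathbb R^N)^{m-1}$ and $\ell\in[J]$. Let $A_0$ be the empty word, let $A_t=\sum_i\alpha_{t,i}u_{t,i}$ for $1\le t<m$, and let $A_m=z_\ell$. The *steps* of the chain on a word $w$ are
$$D_t=A_{t-1}w_t-A_t\qquad(t\in[m]).$$

The combination $A_t$ stands in for the prefix $w_{\le t}$. The steps telescope:
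$$\sum_{t=1}^mD_t\,w_{>t}=w-z_\ell.\tag{2}$$
Every word occurring in $D_ts_{t,k}$ lies in the table, whatever $w$ is. The learner can therefore compute the *defects*
$$R_j=\frac1L\sum_{t=1}^m\sum_{k=1}^L\chi_j(D_ts_{t,k})^2$$
and the block-diagonal, positive semidefinite *defect matrix*
$$G(w;\alpha,\ell)=\operatorname{diag}(R_1,\dots,R_J)\ \oplus\ \frac NK\,\alpha\alpha^\top.$$
The first block measures how much the chain disturbs each threshold. The second will control the effect of the spectral tail.

### 4.3 Making a Hypothesis

For a density matrix $Q$ of the same size as $G$, define
$$\mathrm{cost}_Q(w;\alpha,\ell)=\langle Q,G(w;\alpha,\ell)\rangle+\|\alpha\|^2.$$
For fixed $\ell$ this is a strictly convex quadratic in $\alpha$. A cheapest chain is thus found by solving $J$ linear systems, with ties resolved toward the smaller $\ell$. Let $h_Q(w)$ be the index $\ell$ of this chain, and let $G_Q(w)$ be its defect matrix.

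### 4.4 Balancing the Thresholds

The thresholds that matter are those at which $f$ jumps, and the learner cannot tell which these are. It therefore tunes $Q$ so that the *average* defect matrix is small in every direction. Online gradient ascent does this using only unlabeled words.

### 4.5 SPLICE

> **Algorithm 1: SPLICE**
>
> 1. Draw $\mathcal D$, compute $g$ on the table, and choose the anchors.
> 2. For $r=1,\dots,T$:
>    - Let $Q_r$ be a rational density matrix within Frobenius distance $1/(2\sqrt T)$ of the matrix $Q_r^\circ$ of Fact 1.
>    - Draw a fresh word $w^r\sim\mu$ and set $G_r=G_{Q_r}(w^r)$.
> 3. Choose $r\in[T]$ uniformly and set $Q=Q_r$. Return the anchors and $h=h_Q$.

Each $Q_r$ is obtained from an approximate eigendecomposition and stored at a fixed polynomial precision. All numbers therefore have polynomially many bits. Both training and evaluation take time polynomial in $m,q,n,1/\varepsilon$.

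## 5 Theoretical Guarantees of SPLICE

We state three lemmas, followed by the error bound and its consequences. The teacher is $\tau$-accurate throughout. Full proofs of the lemmas and of Theorem 1 are in Appendix A.

Call the table *faithful* if $g(x)\le g(x')$ implies $f(x)\le f(x')+2\tau$ for all table words $x,x'$.

**Lemma 1 (Sorting).** *The table is faithful with probability at least $1-\varepsilon/3$.*

**Lemma 2 (Cheap Chains Exist).** *Let*
$$\Gamma(\mathcal D)=\sup_Q\ \mathbb E_{w\sim\mu}\ \min_{\alpha,\ell}\ \mathrm{cost}_Q(w;\alpha,\ell),$$
*where $Q$ ranges over density matrices. Then $\mathbb E\,\Gamma\le14mq/K$.*

**Lemma 3 (Balance).** *Let $\bar G=\mathbb E[G_Q(w)\mid\mathcal D]$, where $Q$ is the matrix chosen by SPLICE and $w\sim\mu$ is fresh. Then $\mathbb E\|\bar G\|\le15mq/K$.*

Lemmas 2 and 3 assume nothing about $f$. This matters because thresholds of a low-rank function can have exponentially large Hankel rank. We only ask a chain to respect the thresholds on the sampled suffixes. The step from sampled suffixes to the actual suffix of $w$ is then taken for $f$ alone.

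**Theorem 1 (Error Bound).** *Let $f$ be any utility and $\mu$ any distribution. SPLICE runs in time $\mathrm{poly}(m,q,n,1/\varepsilon)$ and its queries are nonadaptive. Its output is $2\tau$-sorted with probability at least $1-\varepsilon/3$, and*
$$\mathbb E\,\mathrm{err}(h)\le\varepsilon+16\,q\,m^{3/2}\,\mathrm{tail}_n(f,\mu).$$

*Proof (Sketch).* On a faithful table, $f$ is within $2\tau$ of a nonnegative combination of thresholds of total weight at most one. By Lemma 3, the numbers $f(D_ts_{t,k})$ are then small on average. The suffix $w_{>t}$ is exchangeable with the sampled suffixes, so its Hankel column is usually a short linear combination of theirs, up to the spectral tail. Hence $f(D_tw_{>t})$ is small, and (2) finishes the argument. Appendix A.4 gives the full proof. ∎

**Theorem 2 (Learnability).** *For each fixed $\gamma>1/2$, utilities with decay $(C,\gamma)$ are efficiently learnable from preferences, with size parameter $C$.*

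*Proof.* By the Eckart–Young theorem, $\sum_{i>r}\lambda_{t,i}^2\le C^2r^{-2\gamma}$. Apply Cauchy–Schwarz to each block of indices $(2^jn,2^{j+1}n]$ to get
$$\mathrm{tail}_n(f,\mu)\le\sum_{j\ge0}C(2^jn)^{1/2-\gamma}=\frac{C\,n^{1/2-\gamma}}{1-2^{1/2-\gamma}}.$$
A polynomial $n$ therefore makes the tail term of Theorem 1 at most $\varepsilon\delta/4$. Run SPLICE with this $n$ and with accuracy $\varepsilon\delta/4$. Then $\mathbb E\,\mathrm{err}(h)\le\varepsilon\delta/2$, so $\mathrm{err}(h)>\varepsilon$ has probability at most $\delta/2$. Since $2\tau\le\varepsilon$, the anchors fail to be $\varepsilon$-sorted with probability at most $\delta/12$. ∎

The next theorem shows that learnability from values does not imply learnability from preferences, and that the exponent in Theorem 2 cannot be lowered.

**Theorem 3 (Limits).**

*(a) If pseudorandom functions exist, some class of utilities is exactly learnable in polynomial time from value queries of inverse-polynomial accuracy, but is not efficiently learnable from preferences, even with an exact teacher.*

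*(b) Learning utilities with decay $(1,1/2)$ takes time $2^{\Omega(m)}$, even with an exact teacher, $q=2$ and $\varepsilon=\delta=1/10$.*

*Proof.* (a) Let $F_\kappa:\{0,1\}^m\to\{0,1\}$ be a pseudorandom function [8] with key $\kappa\in\{0,1\}^m$. Let $f_\kappa$ equal $F_\kappa$, except that it takes the value $(2i-\kappa_i)/(2m+1)$ at the $i$th unit vector. Then $m$ value queries with error below $1/(4m+2)$ reveal the key.

For every key, these $m$ special values increase strictly with $i$ and lie in $(0,1)$. An oracle for $F_\kappa$ therefore suffices to simulate the exact teacher, and to evaluate every anchor within $1/(2m+1)$. A $(1/10)$-good hypothesis under the uniform distribution would then predict $F_\kappa$ at a fresh point with mean absolute error at most $1/10+o(1)$. For a truly random function this error is $1/2-o(1)$, which contradicts pseudorandomness.

(b) Let $m$ be even and $F:\{0,1\}^{m/2}\to\{0,1\}$. For halves $x,y$, put $f(xy)=F(x)\mathbf 1[x=y]$. If $t\le m/2$, the rows of $H_t$ have disjoint supports $S_u$. For any $\pi,\nu$, the weighted singular values thus sum to at most $\sum_u\sqrt{\pi(u)\nu(S_u)}\le1$. If $t>m/2$, the same argument applies to columns. Hence $\sum_{i>r}\lambda_i^2\le\lambda_{r+1}\le1/r$, and $f$ has decay $(1,1/2)$.

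Now choose $F$ uniformly, and let $\mu$ be uniform on the words $xx$. Suppose at most $2^{m/2-1}$ words appear in queries or as anchors. Reveal $f$ on all of them. At least half of the values $F(x)$ remain fair coins, so the expected error is at least $1/4$. A successful learner has expected error at most $\varepsilon+\delta=1/5$. ∎

## 6 Learning Networks and Automata from Preferences

We now apply Theorem 2. All functions below are assumed to take values in $[0,1]$.

***One-Hidden-Layer Networks.*** Consider
$$f(x)=\sum_{j=1}^k\phi_j(\langle\omega_j,x\rangle),\qquad\sum_{j=1}^k\|\omega_j\|_1\le W,$$
where $W\ge1$ and the $\phi_j$ are unknown $1$-Lipschitz functions. Biases and output weights can be absorbed into the $\phi_j$ and $\omega_j$, so this covers ReLU and sigmoid networks. We assume no separation or independence of the weight vectors.

**Corollary 1.** *These networks are efficiently learnable from preferences, with size parameters $k$ and $W$. The domain may be $[-1,1]^m$, or $\Sigma^m$ for any finite $\Sigma\subset[-1,1]$. All queries lie in the domain.*

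*Proof.* First let the domain be $\Sigma^m$. Fix a position $t$ and a rank $r\ge k$. The first $t$ coordinates contribute to $\langle\omega_j,x\rangle$ a number in $[-\|\omega_j\|_1,\|\omega_j\|_1]$. Cut this range into $\lfloor r/k\rfloor\ge r/(2k)$ equal intervals, and round the contribution to the midpoint of its interval.

The matrix of unit $j$ now has at most $\lfloor r/k\rfloor$ distinct rows, and each entry has moved by at most $2k\|\omega_j\|_1/r$. So $H_t$ is entrywise within $2kW/r$ of a matrix of rank at most $r$. For $r<k$, the zero matrix achieves the same bound. Thus $f$ has decay $(2kW,1)$.

On $[-1,1]^m$, round every coordinate to a grid of spacing $\varepsilon/(2W)$. This changes $f$ by at most $\varepsilon/2$. Learn on the grid with accuracy $\varepsilon/2$. ∎

***Weighted Automata.*** An $n$-state weighted automaton computes $f(w)=x^\top X_{w_1}\cdots X_{w_m}y$, with real $n\times n$ matrices $X_\sigma$. If the matrices may also depend on the position, this is a tensor train of rank $n$.

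**Corollary 2.** *Weighted automata and tensor trains are efficiently learnable from preferences, with size parameter $n$. No bound on the norms or condition numbers of the matrices is needed.*

*Proof.* Every $H_t$ has rank at most $n$. Using the zero matrix for $r<n$, we see that $f$ has decay $(n,1)$. ∎

A sum of $n$ products $\prod_tg_t(w_t)$ is a tensor train of rank $n$. Corollary 2 therefore covers:

- axis-aligned decision forests with $n$ leaves in total, of any depth;
- polynomials with $n$ monomials, of any degree;
- set functions with $n$ nonzero Fourier coefficients in unknown positions.

It also covers the expected discounted return of an action sequence in a controlled Markov chain with $n-1$ hidden states. One extra coordinate stores the return accumulated so far.

If distinct values of $f$ differ by at least a known inverse polynomial $\beta$, then (1) applies to *every* strict preference. This holds for integer-valued utilities of polynomial range.

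***Noisy Teachers.*** Suppose answers are independent, with a law that depends only on the pair. Suppose also that they are correct with probability at least $1/2+\eta$ whenever the utility gap exceeds $\tau$. Answer each unordered pair by a majority vote over $O(\eta^{-2}(m\log q+\log(1/\delta)))$ queries, and store the outcome.

For the analysis, draw these votes in advance for all pairs. By Hoeffding's inequality and a union bound over at most $q^{2m}$ pairs, they define a $\tau$-accurate teacher with probability at least $1-\delta$. This teacher is independent of the samples. Theorem 2 and both corollaries therefore hold for such noise, at an additional cost polynomial in $1/\eta$.

## 7 Related Work

We discuss earlier work on preferences first, and then the value-query algorithms closest to our method.

***Learning Utilities from Comparisons.*** Ge, Juba and Vorobeychik [7] treat passive and active learning of linear utilities. Kane, Lovett, Moran and Zhang [12] use comparisons to reduce the query complexity of learning halfspaces. Balcan, Vitercik and White [5] learn combinatorial functions from comparisons of random examples. They introduce learning with a separation, and their sorted landmarks play the role of our anchors. Their general method fits linear separators over an explicit list of features. SPLICE needs no such list, but it does need to choose its queries. Ordering items by their wins under imprecise comparisons is studied in [1].

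***Learning Automata from Preferences.*** Observation tables go back to Angluin [2]. Hsiung, Biswas and Chaudhuri [10] introduce tables of unknowns that are ordered and merged by preference queries. They learn Moore machines exactly, with the additional help of equivalence queries. Their bounds are polynomial in the number of Moore states, which for a weighted automaton can be exponential or infinite. QUINTIC [11] treats deterministic quantitative automata by backtracking with an SMT solver, and guarantees termination and minimality. SPLICE gives an approximate guarantee, in polynomial time, for all bounded weighted automata.

***Learning from Value Queries.*** Weighted automata over a field are learnable from value and equivalence queries [3, 4], and the encodings of trees and polynomials used in Section 6 appear in [3]. Chen, Klivans and Meka [6] learn one-hidden-layer ReLU networks from value queries under the Gaussian measure. Liu [14] learns sums of Lipschitz ridge functions with separated directions from approximate value queries in Euclidean space. All of these algorithms use numerical answers.

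***Low-Rank Sequence Models.*** Liu and Moitra [15] and Golowich, Liu and Shetty [9] represent a prefix by a signed combination of stored prefixes, and use convex programs to keep the coefficients bounded. They build on the conditional-sampling work of [13]. Our chains use this representation. Their programs match estimated probabilities or logits. The new ingredients here are matching the thresholds of an order instead, proving that cheap chains exist for every order, and balancing the thresholds without knowing which of them matter.

## 8 Conclusion

Order information is enough to learn one-hidden-layer networks and bounded weighted automata in polynomial time, under every distribution. The underlying condition is that rank-$r$ approximations of the Hankel matrices converge at a rate $r^{-\gamma}$ with $\gamma>1/2$, and this exponent is optimal.

The polynomials in our analysis have large degree. The hypothesis is a least-squares rule rather than a network or an automaton, and nothing is promised for near-ties. It remains open to find a proper learner, or one that compares only naturally occurring inputs under reasonable distributional assumptions.

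## A Technical Appendix

### A.1 Proof of Lemma 1

Partition $[0,1]$ into $N$ intervals of length $\tau$. Call a word $x$ *bad* if $c(x,y)=-1$ for every reference $y$ whose utility lies in the same interval as $f(x)$. This includes the case where there is no such reference.

Among $B+1$ independent draws from $\rho$, at most one per interval is bad with respect to the other $B$, because $c$ is antisymmetric. By exchangeability, a fresh draw from $\rho$ is bad with probability at most $N/(B+1)$. A uniformly chosen table entry has law $\rho$ and is independent of the references. So the table contains a bad entry with probability at most $MN/(B+1)\le\varepsilon/3$.

Suppose $x$ is not bad and $f(x)>f(x')+2\tau$. Consider a reference $y$.

- If $f(y)<f(x)-\tau$, then $c(x,y)=1$.
- Otherwise $f(y)>f(x')+\tau$, so $c(x',y)=-1$.

In both cases $c(x,y)\ge c(x',y)$. Since $x$ is not bad, some reference in its interval has $c(x,y)\ge0$. That reference falls under the second case, so for it the inequality is strict. Hence $g(x)>g(x')$, and a table without bad entries is faithful. ∎

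### A.2 Proof of Lemma 2

Fix the references, and hence $g$, and fix the suffix sample. Write $\mathbb E_P$ for expectation over the prefix sample. We construct for each $w$ one chain whose average cost is small for all $Q$ at once. The construction is used only in the analysis.

**Step 1: a small space of functions.** Fix $1\le t<m$, and write $u_i=u_{t,i}$. Let
$$S_t=\{s_{t,k}:k\in[L]\}\cup\{\sigma s_{t+1,k}:\sigma\in\Sigma,\ k\in[L]\}.$$
For $s\in S_t$ and $\theta\in[-\infty,\infty)$, define $\varphi_{s,\theta}(u)=\mathbf 1[g(us)\ge\theta]$, viewed as an element of $L_2(\mu_t)$.

For fixed $s$, these are indicators of nested sets. Group the nonzero ones by the value $\lceil K\,\mathbb E\varphi_{s,\theta}\rceil\in[K]$, and pick one from each nonempty group. Two functions in the same group are at squared distance at most $1/K$. Let $V$ be the span of the functions picked, over all $s\in S_t$. Then $\dim V\le(q+1)LK\le d$, and every $\varphi_{s,\theta}$ is at squared distance at most $1/K$ from $V$. The space $V$ does not depend on the prefix sample.

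Let $\psi(u)$ be the vector of values at $u$ of an orthonormal basis of $V$. Thus $\mathbb E\,\psi\psi^\top=I$ and $\mathbb E\|\psi\|^2\le d$. Let $\Omega=\{u:\|\psi(u)\|^2>dK\}$, so that $\mu_t(\Omega)\le1/K$. Let $\tilde\psi$ equal $\psi$ outside $\Omega$ and zero on $\Omega$. Define
$$\alpha^*_{t,i}(u)=\frac1N\langle\psi(u),\tilde\psi(u_i)\rangle.$$

**Step 2: these coefficients reproduce the thresholds.** Write $\hat{\mathbb E}$ for the average over $u_1,\dots,u_N$. For $\varphi=\varphi_{s,\theta}$, let $\varphi_V$ be its orthogonal projection onto $V$, and put
$$\xi_{t,s,\theta}(u)=\sum_i\alpha^*_{t,i}(u)\varphi(u_i)-\varphi(u)=\big\langle\psi(u),\ \hat{\mathbb E}[\tilde\psi\varphi]-\mathbb E[\psi\varphi]\big\rangle+(\varphi_V-\varphi)(u).$$
The two terms on the right are orthogonal in $L_2(\mu_t)$. Bessel's inequality gives $\|\mathbb E[\psi\varphi\mathbf 1_\Omega]\|^2\le\mu_t(\Omega)\le1/K$. Therefore
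$$\mathbb E_u\,\xi_{t,s,\theta}(u)^2\le2\big\|\hat{\mathbb E}[\tilde\psi\varphi]-\mathbb E[\tilde\psi\varphi]\big\|^2+\frac3K.$$

We need this uniformly in $\theta$. By symmetrization with independent signs $\epsilon_i$,
$$\mathbb E_P\sup_\theta\big\|\hat{\mathbb E}[\tilde\psi\varphi_{s,\theta}]-\mathbb E[\tilde\psi\varphi_{s,\theta}]\big\|^2\le\frac4{N^2}\,\mathbb E\sup_\theta\Big\|\sum_i\epsilon_i\tilde\psi(u_i)\varphi_{s,\theta}(u_i)\Big\|^2.$$
Given the sample, list the indices in decreasing order of $g(u_is)$. The sums on the right are then partial sums of a single martingale. By Doob's $L_2$ inequality, their expected maximal squared norm is at most $4\sum_i\|\tilde\psi(u_i)\|^2$. The right side is thus at most $16d/N=16/(dK)$. As $d\ge32$, we get
$$\mathbb E_P\sup_\theta\mathbb E_u\,\xi_{t,s,\theta}(u)^2\le4/K.\tag{3}$$

**Step 3: the coefficients are small.** First, $\mathbb E_P\mathbb E_u\|\alpha_t^*\|^2=\mathbb E\|\tilde\psi\|^2/N\le d/N$.

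Next, $\mathbb E_u\,\alpha_t^*\alpha_t^{*\top}$ is the Gram matrix of the vectors $\tilde\psi(u_i)/N$. Its norm is $\|\hat C\|/N$, where $\hat C=\hat{\mathbb E}\,\tilde\psi\tilde\psi^\top$. We have $\mathbb E_P\hat C\preceq I$ and
$$\mathbb E_P\|\hat C-\mathbb E_P\hat C\|_F^2\le\mathbb E\|\tilde\psi\|^4/N\le d^2K/N=1.$$
Hence
$$\mathbb E_P\big\|\mathbb E_u\,\alpha_t^*\alpha_t^{*\top}\big\|\le2/N.\tag{4}$$

**Step 4: the chain.** For a word $w$ in the support of $\mu$, take $\alpha_t=\alpha_t^*(w_{\le t})$ and $\ell=\max\{j:\chi_j(w)=1\}$. Then $\chi_j(z_\ell)=\chi_j(w)$ for every $j$.

Read $\theta_1$ as $-\infty$. Adding and subtracting $\chi_j(w_{\le t}s_{t,k})$ gives
$$\chi_j(D_ts_{t,k})=\xi_{t-1,\,w_ts_{t,k},\,\theta_j}(w_{\le t-1})-\xi_{t,\,s_{t,k},\,\theta_j}(w_{\le t}),$$
where the first term is zero for $t=1$ and the second is zero for $t=m$. Bound the square of the first term by the sum of its squares over all $q$ possible values of $w_t$. Then (3) gives
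$$\mathbb E_P\max_j\mathbb E_wR_j\le m\cdot2(q+1)\cdot\frac4K\le\frac{12mq}K.$$

For a unit vector $v=(v_1,\dots,v_{m-1})$, the inequalities of Minkowski and Cauchy–Schwarz give
$$\mathbb E_w\langle v,\alpha\rangle^2\le\Big(\sum_t\|v_t\|\,\|\mathbb E_w\alpha_t\alpha_t^\top\|^{1/2}\Big)^2\le\sum_t\|\mathbb E_w\alpha_t\alpha_t^\top\|.$$
By (4), the second block of $\mathbb E_wG$ therefore has expected norm at most $2m/K\le mq/K$. Also $\mathbb E_P\mathbb E_w\|\alpha\|^2\le md/N\le mq/K$.

For any density matrix $Q$, the quantity $\langle Q,\mathbb E_wG\rangle$ is at most the sum of the norms of the two blocks. Adding the three bounds proves the lemma. ∎

### A.3 Proof of Lemma 3

We first bound the cheapest chain, for any $Q$ and $w$. A chain with $\alpha=0$ has only the nonzero steps $D_1=w_1$ and $D_m=-z_\ell$. All its defects are at most $2$, and so is its cost. The cheapest chain therefore has $\|\alpha\|^2\le2$. Since $\|\alpha_t\|_1^2\le N\|\alpha_t\|^2$, its steps satisfy
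$$\sum_{t=1}^m\|D_t\|_1^2\le4+4\sum_{t=1}^{m-1}\|\alpha_t\|_1^2\le4+8N\le12N.\tag{5}$$
Thus $R_j\le12N$ for every $j$, and
$$\|G_Q(w)\|_F\le\operatorname{tr}G_Q(w)\le12NM+2N\le\Lambda.$$

Fact 1 applies. Replacing $Q_r^\circ$ by $Q_r$ costs at most $\Lambda\sqrt T/2$ in total. So for every density matrix $U$,
$$\frac1T\sum_r\langle U,G_r\rangle\le\frac1T\sum_r\langle Q_r,G_r\rangle+\frac{2\Lambda}{\sqrt T},$$
and the last term equals $1/K$.

Take expectations given $\mathcal D$. The word $w^r$ is independent of $Q_r$ and $\mathcal D$. Hence the left side becomes $\langle U,\bar G\rangle$, and each $\langle Q_r,G_r\rangle$ has conditional mean at most $\Gamma$. Maximizing over $U$ yields $\|\bar G\|\le\Gamma+1/K$. Lemma 2 completes the proof. ∎

### A.4 Proof of Theorem 1

The running time was established in Section 4. The queries depend only on $\mathcal D$. On a faithful table the anchors are $2\tau$-sorted, so Lemma 1 gives that claim.

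It remains to bound the error. Let $w\sim\mu$ be fresh, and let $(\alpha,\ell)$ be its cheapest chain under the returned $Q$. Expectations are over all randomness unless a conditioning is shown. By (2),
$$f(w)-f(z_{h(w)})=\sum_{t=1}^mf(D_tw_{>t}).\tag{6}$$

**Step 1: the sampled suffixes.** Define $V_t\ge0$ by $V_t^2=\frac1L\sum_kf(D_ts_{t,k})^2$.

Let $x_0=0$, and let $x_j$ be the largest utility of a table word with $g\le\theta_j$. Put $p_j=x_j-x_{j-1}$ and $F=\sum_jp_j\chi_j$. The $p_j$ are nonnegative, sum to at most one, and depend only on $\mathcal D$. On a faithful table, $0\le F-f\le2\tau$ at every table word. In that case, by Cauchy–Schwarz,
$$f(D_ts_{t,k})^2\le2\sum_jp_j\,\chi_j(D_ts_{t,k})^2+8\tau^2\|D_t\|_1^2.$$
Each $\mathbb E[R_j\mid\mathcal D]$ is a diagonal entry of $\bar G$. Using (5), Lemma 3 and $\tau=1/N$, we obtain
$$\mathbb E\Big[\mathbf 1_{\rm faithful}\sum_tV_t^2\Big]\le2\,\mathbb E\|\bar G\|+\frac{96}N\le\frac{45mq}K.\tag{7}$$

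**Step 2: the actual suffix.** For $t=m$ all suffixes are empty, so $|f(D_mw_{>m})|=V_m$.

Fix $t<m$ and write $\lambda_i=\lambda_{t,i}$. The singular value decomposition gives
$$f(us)=\sum_i\lambda_i\,a_i(u)\,b_i(s)$$
on the support of $\pi_t\times\nu_t$. Here the $a_i$ are orthonormal in $L_2(\pi_t)$ and the $b_i$ are orthonormal in $L_2(\nu_t)$. They depend only on $f$ and $\mu$. Almost surely, every word in $D_t$ lies in the support of $\pi_t$.

Put $s_0=w_{>t}$, and $s_k=s_{t,k}$ for $k\in[L]$. These are $L+1$ independent draws from $\nu_t$. Let $\beta_i=(b_i(s_k))_{k=0}^L$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{L+1}$ onto the span of the $\beta_i$ with $i\le n$. Define
$$\kappa_t=L\,\Pi_{00},\qquad\zeta_i=\big((I-\Pi)\beta_i\big)_0.$$
Exchangeability of $s_0,\dots,s_L$ gives
$$\mathbb E\,\Pi_{00}=\frac{\mathbb E\operatorname{tr}\Pi}{L+1}\le\frac n{L+1},\qquad\mathbb E\,\zeta_i^2=\frac{\mathbb E\|(I-\Pi)\beta_i\|^2}{L+1}\le1.\tag{8}$$

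The vector $v=(f(D_ts_k))_{k=0}^L$ equals $\sum_i\lambda_ia_i(D_t)\beta_i$. Coordinate $0$ of $(I-\Pi)v$ therefore reads
$$(1-\Pi_{00})\,v_0-\sum_{k\ge1}\Pi_{0k}v_k=\sum_{i>n}\lambda_i\,a_i(D_t)\,\zeta_i.$$
We have $\sum_k\Pi_{0k}^2=\Pi_{00}$ and $\sum_{k\ge1}v_k^2=LV_t^2$. So whenever $\Pi_{00}\le1/2$,
$$|f(D_tw_{>t})|\le2\sqrt{\kappa_t}\,V_t+2\sum_{i>n}\lambda_i\,|a_i(D_t)\,\zeta_i|.\tag{9}$$
This inequality holds pointwise, so it does not matter that the chain depends on $w_{>t}$.

**Step 3: the tail.** Keep $t<m$ fixed. The second block of $\bar G$ shows that, for each $1\le t'<m$ and each $x\in\mathbb R^N$ determined by $\mathcal D$,
$$\mathbb E[\langle x,\alpha_{t'}\rangle^2\mid\mathcal D]\le K\|\bar G\|\,\|x\|^2/N.\tag{10}$$
Define
$$Y_i=\frac1N\sum_{l=1}^N\sum_{\sigma\in\Sigma}a_i(u_{t-1,l}\,\sigma)^2,\qquad Z_i=\mathbb E[\zeta_i^2\mid\mathcal D].$$
Then $\mathbb EY_i=q$ by the definition of $\pi_t$, and $\mathbb EZ_i\le1$ by (8). The variable $Y_i$ depends only on the prefix sample and $Z_i$ only on the suffix sample, so the two are independent.

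We have
$$a_i(D_t)^2\le2\sum_\sigma a_i(A_{t-1}\sigma)^2+2\,a_i(A_t)^2.$$
For $t=1$, the sum over $\sigma$ equals $Y_i$. For $t>1$, its conditional mean is at most $K\|\bar G\|Y_i$ by (10). The same bound holds for $a_i(A_t)^2$, because each $u_{t,l}$ is one of the words $u_{t-1,l}\sigma$. Hence
$$\mathbb E[a_i(D_t)^2\mid\mathcal D]\le4\,(1+K\|\bar G\|)\,Y_i.$$
Apply Cauchy–Schwarz, first given $\mathcal D$ and then over $\mathcal D$. With Lemma 3, this gives
$$\mathbb E|a_i(D_t)\zeta_i|\le2\,\mathbb E\sqrt{(1+K\|\bar G\|)\,Y_iZ_i}\le2\sqrt{1+15mq}\,\sqrt q\le8q\sqrt m.\tag{11}$$

**Step 4: summation.** Let $\mathcal E$ be the event that the table is faithful and that $\Pi_{00}\le1/2$ at every $t<m$. By Lemma 1, (8) and Markov's inequality,
$$\Pr[\mathcal E^c]\le\frac\varepsilon3+\frac{2mn}L\le\frac{2\varepsilon}3.$$
Outside $\mathcal E$ the error is at most one. On $\mathcal E$ we use (6) and (9).

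Put $\kappa_m=1$, so that $\mathbb E\sum_t\kappa_t\le mn$ by (8). By Cauchy–Schwarz and (7), the terms $2\sqrt{\kappa_t}\,V_t$ contribute in expectation at most
$$2\sqrt{mn\cdot45mq/K}\le\varepsilon/3.$$
By (11), the remaining terms contribute at most $2m\cdot8q\sqrt m\cdot\mathrm{tail}_n(f,\mu)$. Altogether,
$$\mathbb E\,\mathrm{err}(h)\le\varepsilon+16\,q\,m^{3/2}\,\mathrm{tail}_n(f,\mu).\qquad∎$$
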